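# Zero-Sum Token Rewards Can Make Policy Gradients Exponentially Faster: A Mathematical Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning for large language models (LLMs), a token-level reward that sums to zero on every response changes neither the objective nor the expected policy gradient. He, Xia, Zhou and Wei use this invariance to argue that response-level rewards suffice. They leave open how much the *position* of a reward contributes.

We show that position alone can be worth an exponential factor. Consider any deterministic task with $S$ states and a binary outcome. Charge an arbitrarily small amount at the first wrong token, and refund it at the end of the response. Our *Position Information Theorem* shows that tabular softmax REINFORCE with a small entropy bonus then solves the task in a number of steps polynomial in $S$, however unlikely a correct response is initially. The sign of the charge is irrelevant. With the same hyperparameters and the same expected gradient, response-level REINFORCE, an exact critic and exact gradient ascent all need at least a constant times $1/p_0$ steps, where the initial success probability $p_0$ can be exponentially small. The speedup comes from gradient noise, which removes the entropy of continuations after an error and thereby prunes the search tree.

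## 1 Introduction

Reinforcement learning (RL) for LLMs usually starts from one score per response. Existing methods use that score in two ways.

In the first group, GRPO [5] and RLOO [6] give every token the same weight, while VinePPO [9] and TRePO [1] refine the weights by estimating values of prefixes. In the second group, methods such as RUDDER [8] and ABC [7] move the reward to the positions believed responsible for it.

He et al. [1] unify the two groups through their Trajectory Policy Gradient Theorem: the expected gradient depends on token-level rewards only through their response-level total. On that basis they treat two uses of a token-level signal as theoretically equivalent, namely keeping it in place and merging it into the response-level score. One of their examples is an error detector that reports a position [1, Remark 5]. They expect accurate critics to have an advantage [1, Remark 7]. They also ask whether the gains of dense rewards come from position information or from a better total, and lean towards the latter [1, Section 6].

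To isolate position information, we use an error detector whose rewards have total zero. There are three contributions.

**Position Information Theorem:** With this reward, unbiased entropy-regularized REINFORCE solves *every* deterministic tabular task with a binary outcome in polynomial time. It starts from the uniform policy and uses no resets or coverage assumption.

**A phase transition among unbiased methods:** Let $\eta$ be the learning rate, $b$ the size of the charge, $\beta$ the entropy coefficient and $B$ the batch size. Training is fast when $\eta b^2/(\beta B)$ is polynomially large. It needs $\Omega(1/p_0)$ steps when this ratio is polynomially small, or when an exact critic is used. Reducing variance can therefore make training exponentially slower.

**Separation from all response-level algorithms:** With a larger charge, the result holds for a policy with separate parameters for every prefix. REINFORCE then finds a hidden response from polynomially many samples, whereas any algorithm that sees only totals needs exponentially many.

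The mechanism is easiest to see when exactly one of $2^T$ responses is correct. The refund reinforces whatever the model writes after an error. These updates have mean zero, but they accumulate and make the continuation almost deterministic. In effect, only $T+1$ responses remain: the correct one, and one for each position of the first error. The entropy bonus spreads probability over these, and the task reward then takes over. On general tasks exponentially many responses can remain, and we need a counting argument (Lemma 3).

## 2 A Revisit of RL Basics in LLMs

### 2.1 Problem Formulation

Fix a prompt. A response $\mathbf W=w_1\dots w_T$ consists of $T\ge2$ tokens from a vocabulary of size $q\ge2$. The state $s_t$ is a deterministic function of $(s_{t-1},w_t)$. States at different positions are distinct, all states are reachable, and there are $S$ non-final states, so $T\le S\le q^T$.

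The reward $RM(\mathbf W)\in\{0,1\}$ depends on $s_T$. A response is *correct* if its reward is 1, and we assume that both values occur. A state or prefix is *live* if it can be completed to a correct response, and *dead* otherwise.

The policy has one row of logits per non-final state, with $\pi_\theta(a\mid s)\propto e^{\theta_{s,a}}$. Write $p(\theta)=\mathbb E\,RM(\mathbf W)$ and $p_0=p(0)$. A standard hard example is the *combination lock*, which has one correct response and at most two states per position. There $S\le2T$ and $p_0=q^{-T}$.

**Definition 1.** An *error marker* attaches a number $c_t$ to the prefix $w_1\dots w_t$, with $c_t=0$ if the prefix is live or $t=T$. The number may be random, independently across responses, provided it is independent of later tokens given the prefix. The marker has *strength* $b\in(0,1]$ if $|c_t|\le1$ and $\mathbb E[c_t^2\mid w_1\dots w_t]\ge b^2$ for every dead prefix with $t<T$.

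A marker defines the token-level rewards

$$r_t=c_{t-1}-c_t+RM(\mathbf W)\,\mathbf 1\{t=T\},\qquad\text{so that}\qquad \sum_{t=1}^T r_t=RM(\mathbf W).$$

The *constant marker* equals $b$ on all dead proper prefixes. It charges $b$ at the first error and refunds it at the end. Definition 1 also allows arbitrary signs, and a detector that is silent most of the time.

### 2.2 Policy Gradient Methods

Let $\ell_t=-\log\pi_\theta(w_t\mid s_{t-1})$. The entropy-regularized objective is $\mathcal J(\theta)=p(\theta)+\beta\,\mathbb E\sum_t\ell_t$. REINFORCE [2, 3] weights token $t$ by its reward-to-go

$$G_t=\sum_{u\ge t}(r_u+\beta\ell_u)=RM(\mathbf W)+c_{t-1}+\beta\sum_{u\ge t}\ell_u .$$

Starting from $\theta_0=0$, it iterates

$$\theta_{k+1}=\theta_k+\eta\hat g_k,\qquad \hat g_k=\operatorname{avg}\sum_{t=1}^TG_t\nabla\log\pi_{\theta_k}(w_t\mid s_{t-1}),\tag{1}$$

where $\operatorname{avg}$ averages over $B$ independent responses from $\pi_{\theta_k}$. Every row of $\theta_k$ sums to zero.

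The marker enters only as a baseline. Thus $\mathbb E[\hat g_k\mid\theta_k]=\nabla\mathcal J(\theta_k)$ for every marker [1, Lemma 2]. For the first wrong token, the charge and the refund cancel in $G_t$, so that token is not penalized at all.

## 3 Position Information Theorem

We use the following notation. Fix a number of steps $n$ and $\varepsilon,\delta\in(0,\tfrac12]$.

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | The $\ell_1$ norm |
| $\mathbb E_k$ | Expectation given the history before batch $k$ |
| $d(s)$ | Probability of visiting $s$ |
| $\lambda_s$ | Probability of moving from $s$ to a live state |
| $\lambda_0,\ h$ | $\lambda_0=1/(4eq)$, $h=1+T\log q$ |
| $\Lambda,\ \Gamma$ | $\Lambda=\log(20nSq/\delta)$, $\Gamma=2q\Lambda$ |
| $K$ | $\max\{S,q,\Lambda,1/\varepsilon\}$ |

We call $\eta,\beta>0$ *small* if they are at most $K^{-C}$, where $C$ is a sufficiently large absolute constant. Each use of smallness below requires only a fixed power of $K$. In particular, $\beta h\le\beta T\Gamma\le\frac12$.

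A row is *tame* if it sums to zero and its entries are at least $-\Lambda$. Its entries then differ by at most $q\Lambda$, and $-\log\pi(a\mid s)\le\Gamma$ for all $a$.

### 3.1 Main theory

Along a direction $\Delta$, the log-probability of a prefix has first derivative in $[-\|\Delta\|,\|\Delta\|]$ and second derivative in $[-\|\Delta\|^2,0]$. Hence the probability $P(\theta)$ of any set of responses, or of any set of tokens at a fixed state, satisfies

$$|\partial_\Delta P|\le P\|\Delta\|,\qquad|\partial^2_\Delta P|\le P\|\Delta\|^2.\tag{2}$$

So $\log P$ is 1-Lipschitz and differs from its linearization by at most $\|\Delta\|^2$.

The first lemma is a standard drift bound in the style of Hajek [25].

**Lemma 1.** Let $L\ge1$, let $\tau$ be a stopping time, and let $Y_k$ be adapted. Suppose that for $k<\tau$,

$$Y_{k+1}\le Y_k+U_k+\xi_k,\qquad \xi_k\ge0,\qquad|U_k|\le\frac1{4L},$$

where $U_k,\xi_k$ are known at time $k+1$, and $\mathbb E_kU_k\le-2L\,\mathbb E_kU_k^2$ whenever $Y_k\in[0,1]$. Then the following event has probability at most $ne^{-L}$: $\sum_{k<\tau\wedge n}\xi_k\le\frac14$, and there are $j<i\le\tau\wedge n$ with $Y_j\le0$ and $Y_i>1$.

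*Proof.* On this event choose $i-j$ minimal. Then $Y_k\in(0,1]$ for $j<k<i$, and $\sum_{j<k<i}U_k\ge\frac12$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E_ke^{2LU_k}\le1$ when $k<\tau$ and $Y_k\in[0,1]$. For fixed $j$, the product of $e^{2LU_k}$ over such $k>j$ is a nonnegative supermartingale. It reaches $e^L$ with probability at most $e^{-L}$. Sum over $j$. ∎

**Lemma 2.** Consider at most $S$ rows, starting at zero. Suppose they follow an update of the form (1) with small $\eta$, whose weights have absolute value at most 2 as long as these rows are tame. Allow additive perturbations with zero row sums and total norm at most $\frac14$. With probability at least $1-3\delta/20$, the rows stay tame through step $n$.

*Proof.* A zero row sum implies $\pi(a\mid s)\le e^{\theta_{s,a}}$. Before tameness fails, the unperturbed increment $\Delta$ of $\theta_{s,a}$ therefore satisfies $|\Delta|\le1$ and $\mathbb E_k|\Delta|\le4\eta e^{\theta_{s,a}}$.

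Let $z$ be $\theta_{s,a}$ minus its accumulated perturbation. The expected absolute increment of $e^{-z}$ is at most $2e^{-z}\mathbb E_k|\Delta|\le8e^{1/4}\eta\le1$. The maximum of $e^{-\theta_{s,a}}$, up to step $n$ or the first failure, thus has expectation at most $e^{1/4}(1+n)\le3n$. Markov's inequality and a union bound give failure probability at most $3nSqe^{-\Lambda}=3\delta/20$. ∎

We next identify the objective that the live rows effectively optimize.

**Definition 2.** The *pruned response* $x$ is the shortest dead prefix of $\mathbf W$, or $\mathbf W$ itself if it is correct. Let $H^\circ$ be the entropy of $x$, and put

$$X=RM(\mathbf W)-\beta\log\pi_\theta(x),\qquad \mathcal J^\circ=\mathbb EX=p+\beta H^\circ .$$

The estimator $\hat g^\circ$ is (1) with no marker and all sums over tokens stopped at the end of $x$.

Both $\mathcal J^\circ$ and $\hat g^\circ$ involve only live rows, and $\mathbb E\hat g^\circ=\nabla\mathcal J^\circ$. Let $V^\circ$ be 0 at dead states and 1 at live final states. At other states set

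$$Q^\circ(s,a)=-\beta\log\pi(a\mid s)+V^\circ(s'),\qquad V^\circ(s)=\sum_a\pi(a\mid s)Q^\circ(s,a),$$

where $s'$ is the successor of $s$ under $a$. The policy gradient theorem gives

$$\partial\mathcal J^\circ/\partial\theta_{s,a}=d(s)\pi(a\mid s)\big(Q^\circ(s,a)-V^\circ(s)\big).$$

The advantages along $x$ telescope to $X-\mathbb EX$. Consequently, for every $\beta\ge0$,

$$\|\nabla\mathcal J^\circ\|\ge\mathbb E|X-\mathbb EX|.\tag{3}$$

When the live rows are tame and $\beta$ is small, $X\in[0,\frac12]$ on incorrect responses and $X\in[1,\frac32]$ on correct ones. In particular, $\|\hat g^\circ\|\le2T\operatorname{avg}X\le3T$.

**Lemma 3.** Suppose that $\beta$ is small, the live rows are tame, $\lambda_s\ge\lambda_0$ at every live non-final state, and $p\le1-\varepsilon/e$. Then

$$\|\nabla\mathcal J^\circ\|\ge\alpha\,(p+\beta h),\qquad\text{where }\ \alpha=\frac{\kappa\varepsilon}{6eh},\quad\kappa=\frac{\lambda_0}{8q^2T}.$$

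*Proof.* Let $m=\mathbb E|X-\mathbb EX|$ and let $X'$ be an independent copy of $X$. The gap between correct and incorrect responses gives

$$m\ge\tfrac12\mathbb E|X-X'|\ge\tfrac12p(1-p).\tag{4}$$

Put $u=\exp(-\mathbb EX/\beta)$. Call a pruned response $x$ *typical* if it is dead and $u/e\le\pi(x)\le eu$. For dead $x$ we have $X-\mathbb EX=\beta\log(u/\pi(x))$. By Markov's inequality, the pruned responses that are not typical have total probability at most $p+m/\beta$.

Given a typical $x$, delete its last token to obtain a live prefix of probability at least $u/e$. Repeatedly append the most probable token that keeps the prefix live. Stop when the response is complete or its probability falls below $u/e$, and call the result $y(x)$. This map has four properties.

1. Each appended token has conditional probability at least $\lambda_0/q$. Hence $\pi(y(x))\ge\lambda_0u/(eq)\ge\lambda_0\pi(x)/(e^2q)$.
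2. No typical pruned response extends $y(x)$, because $y(x)$ is either correct or has probability below $u/e$.
3. Distinct values of $y$ are not prefixes of one another, because every proper prefix of such a value is incomplete and has probability at least $u/e$.
4. Each value of $y$ has at most $qT$ preimages, because $x$ without its last token is a proper prefix of $y(x)$.

The typical pruned responses therefore have total probability at most $(e^2q^2T/\lambda_0)(p+m/\beta)$. Adding the remaining probability yields $p+m/\beta\ge\kappa$.

So either $m\ge\beta\kappa/2$, or $p\ge\kappa/2$ and (4) applies. In both cases $m\ge\beta\kappa\varepsilon/(4e)$. Inequality (4) also gives $m\ge p\varepsilon/(2e)$. Together these imply $p+\beta h\le m/\alpha$, and (3) finishes the proof. ∎

This lower bound is at least $\alpha\beta$ even when $p$ is exponentially small. The true objective $\mathcal J$ has no such property: its gradient at $\theta=0$ has norm at most $2Tp_0$.

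**Theorem 1.** Let $\eta,\beta$ be small. Suppose the live rows start at zero and follow

$$\theta_{k+1}=\theta_k+\eta\hat g^\circ_k+\zeta_k,$$

where $\zeta_k$ is known at time $k+1$, has zero row sums, and satisfies $\sum_{k<n}\|\zeta_k\|\le\frac14$. With probability at least $1-\delta/2$,

$$p(\theta_k)\ge1-\varepsilon\quad\text{for all } n_0\le k\le n,\qquad n_0=\frac{K^C}{\delta\eta\beta^2}.\tag{5}$$

Here $S$ need only count the live non-final states.

*Proof.* Assume $n_0\le n$. Let $\tau$ be the first time a live row is not tame or has $\lambda_s<\lambda_0$. All estimates below are for $k<\tau$.

**Step 1: live tokens keep their probability.** Fix a live state $s$, write $\lambda=\lambda_s$ and $\pi_a=\pi(a\mid s)$, and let $Y=-\log(4q\lambda)$. Initially $Y<0$, and $Y>1$ means $\lambda<\lambda_0$. Suppose $Y\in[0,1]$, that is, $\lambda_0\le\lambda\le1/(4q)$.

Write $Q^\circ(s,a)=\beta\ell_a+v_a$ with $\ell_a=-\log\pi_a$. Here $v_a\ge0$, and $v_a=0$ if $a$ leads to a dead state. Bars denote averages under $\pi$, and $\sum'$ sums over tokens leading to live states. Then

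$$\frac{\langle\nabla Y,\nabla\mathcal J^\circ\rangle}{d(s)}=\sum_a\pi_a^2A_a-\frac1\lambda{\sum_a}'\pi_a^2A_a,\qquad A_a=\beta(\ell_a-\bar\ell)+(v_a-\bar v).$$

For the entropy terms, $\sum_a\pi_a^2(\ell_a-\bar\ell)\le0$, since it is the covariance of $\pi_a$ with a decreasing function of $\pi_a$. In the primed sum, $\ell_a-\bar\ell\ge\log(4q)-\log q\ge1$ and $\sum'\pi_a^2\ge\lambda^2/q$. The entropy terms thus contribute at most $-\beta\lambda/q$. The other terms equal

$$\Big(1-\frac1\lambda\Big){\sum_a}'\pi_a^2v_a-\bar v\Big(\sum_a\pi_a^2-\frac1\lambda{\sum_a}'\pi_a^2\Big)\le-\bar v\Big(\frac1q-\lambda\Big).$$

Hence $\langle\nabla Y,\nabla\mathcal J^\circ\rangle\le-d(s)\lambda_0(\beta+\bar v)/q$.

The weight at $s$ lies in $[0,\frac32]$ and has conditional mean $V^\circ(s)\le q(\beta+\bar v)$. By Jensen's inequality for the batch average, row $s$ of the estimator satisfies $\mathbb E_k\|\hat g^\circ_s\|^2\le6q\,d(s)(\beta+\bar v)$. For $U=Y(\theta+\eta\hat g^\circ)-Y(\theta)$, (2) now gives

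$$|U|\le\eta\|\hat g^\circ_s\|\le3\eta,\qquad \mathbb E_kU\le-\eta\Big(\frac{\lambda_0}{6q^2}-\eta\Big)\mathbb E_k\|\hat g^\circ_s\|^2 .$$

As $\eta$ is small, Lemma 1 applies with $L=\Lambda$ and $\xi_k=\|\zeta_k\|$. A union bound over $s$, together with Lemma 2, gives $\Pr(\tau\le n)\le\delta/40+3\delta/20$.

**Step 2: the success probability rises.** Let $\nu$ be the first time $p\ge1-\varepsilon/e$. By (2),

$$|\partial_\Delta^2H^\circ|=\Big|\sum_x\partial^2_\Delta\pi(x)\log\pi(x)+\sum_x\frac{(\partial_\Delta\pi(x))^2}{\pi(x)}\Big|\le h\|\Delta\|^2 .$$

Also, $p$ changes by a factor of at most $e$ along a step of norm at most 1. For such steps, $\mathcal J^\circ$ differs from its linearization by at most $2(p+\beta h)\|\Delta\|^2$. Moreover,

$$\mathbb E_k\|\hat g^\circ\|^2\le4T^2\,\mathbb EX^2\le6T^2(p+\beta h).$$

For $k<\tau\wedge\nu$, Lemma 3 and $\|\cdot\|_2^2\ge\|\cdot\|^2/(Sq)$ give

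$$\mathbb E_k\mathcal J^\circ(\theta_k+\eta\hat g^\circ_k)-\mathcal J^\circ(\theta_k)\ge\eta\Big(\frac{\alpha^2}{Sq}-12\eta T^2\Big)(p+\beta h)^2\ge\frac{\eta\alpha^2\beta^2}{2Sq}.$$

The function $\mathcal J^\circ$ takes values in $[0,2]$. It is 2-Lipschitz, because $\nabla\mathcal J^\circ=\mathbb E[X\nabla\log\pi(x)]$ and $X\ge0$. The perturbations therefore cost at most $\frac12$ in total. Summing over steps,

$$\mathbb E[\tau\wedge\nu\wedge n]\le\frac{6Sq}{\eta\alpha^2\beta^2}.$$

Markov's inequality gives $\Pr(\tau\wedge\nu>n_0)\le\delta/4$.

**Step 3: it stays high.** Now let $Y=\log(e(1-p)/\varepsilon)$. If $Y\in[0,1]$, then $\varepsilon/e\le1-p\le\frac12$. Inequality (3) with $\beta=0$ gives $\|\nabla p\|\ge2p(1-p)\ge1-p$. We also have $\|\nabla p\|_\infty\le1-p$ by (2), and $\|\nabla H^\circ\|\le2Th$. With $U$ defined as in Step 1,

$$|U|\le3\eta T,\qquad\mathbb E_kU\le-\eta\Big(\frac{\varepsilon}{eSq}-2\beta Th-9\eta T^2\Big).$$

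Lemma 1 applies again with $L=\Lambda$. Except with probability $\delta/40$, we have $p\ge1-\varepsilon$ from time $\nu$ through time $\tau\wedge n$. The failure probabilities of the three steps sum to less than $\delta/2$. ∎

To relate Theorem 1 to the actual algorithm, let $D=\sum_{t>|x|}\ell_t$ be the negative log-probability of the tokens after the first error. On the live rows, (1) is exactly

$$\theta_{k+1}=\theta_k+\eta\hat g^\circ_k+\zeta_k,\qquad\zeta_k=\eta\beta\operatorname{avg}\big[D\,\nabla\log\pi(x)\big],\qquad\|\zeta_k\|\le2\eta\beta T\operatorname{avg}D.\tag{6}$$

The marker does not appear in (6). Its only role is to keep the sum of $D$ over the whole run small.

**Lemma 4.** Suppose the marker has strength $b$, $\eta$ is small, and $\beta\le K^{-C}\delta\eta b^2/B$. Then $\sum_{k<n}\|\zeta_k\|\le\frac14$ with probability at least $1-\delta/2$.

*Proof.* Let $\tau$ be the first time a dead row is not tame. Before $\tau$, the weight at a dead state is $G=c+\beta Z$, where $c$ is the marker and $Z\in[0,T\Gamma]$. Lemma 2 gives $\Pr(\tau\le n)\le3\delta/20$.

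Fix $k<\tau$ and a dead state $s$. Put $f_s=\sum_a\pi_a(1-\pi_a)$, which is the expected squared Euclidean norm of the score at $s$. We have $G^2\ge c^2/2-(\beta T\Gamma)^2$ and $\beta T\Gamma\le b/2$, and $c$ is independent of the next token given the prefix. Averaging $B$ independent copies divides a second moment by at most $B$. Hence

$$\mathbb E_k\|\hat g_s\|_2^2\ge\frac{b^2}{4B}\,d(s)f_s .$$

The marker does not affect the mean of $\hat g_s$. Writing $z_a=\mathbb E[Z\mid s,a]$, we get

$$\langle\theta_s,\mathbb E_k\hat g_s\rangle=\frac{\beta d(s)}2\sum_{a\ne a'}\pi_a\pi_{a'}(\theta_{s,a}-\theta_{s,a'})(z_a-z_{a'})\ge-\frac{\beta T\Gamma^2}2\,d(s)f_s .$$

Since $\beta T\Gamma^2\le\eta b^2/(8B)$, the noise dominates:

$$\mathbb E_k\|\theta_s+\eta\hat g_s\|_2^2-\|\theta_s\|_2^2\ge\frac{\eta^2b^2}{8B}\,d(s)f_s .$$

At time $\tau\wedge n$, every dead logit has absolute value at most $q\Lambda+1\le\Gamma$. Summing over steps and dead states gives

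$$\mathbb E\sum_{k<\tau\wedge n}\ \sum_{s\text{ dead}}d(s)f_s\le\frac{8BSq\Gamma^2}{\eta^2b^2}.$$

In a tame row, $-\log\pi_a\le2\Gamma(1-\pi_a)$, as one checks separately for $\pi_a\le\frac12$ and $\pi_a>\frac12$. Thus $\mathbb E_kD\le2\Gamma\sum_{s\text{ dead}}d(s)f_s$, and (6) yields

$$\mathbb E\sum_{k<\tau\wedge n}\|\zeta_k\|\le\frac{32\,\beta BTSq\Gamma^3}{\eta b^2}\le\frac\delta{16}.$$

By Markov's inequality, the total failure probability is at most $\delta/4+3\delta/20$. ∎

**Position Information Theorem.** There is an absolute constant $C$ with the following property. Take any task as in Section 2.1, any error marker of strength $b$, and any batch size $B$. Run REINFORCE (1) with

$$0<\eta\le K^{-C},\qquad0<\beta\le K^{-C}\,\frac{\delta\eta b^2}{B}.$$

With probability at least $1-\delta$, we have $p(\theta_k)\ge1-\varepsilon$ at every step $k$ with $K^C/(\delta\eta\beta^2)\le k\le n$.

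In particular, for suitable $\eta$ and $\beta$, the last iterate has success probability at least $1-\varepsilon$ after

$$n=\operatorname{poly}(S,q,B,1/b,1/\varepsilon,1/\delta)$$

steps, with probability at least $1-\delta$. The bound does not depend on $p_0$.

*Proof.* Modify (6) by setting the perturbation to zero from the first step at which its cumulative norm would exceed $\frac14$. The modified process satisfies Theorem 1. By Lemma 4, it agrees with the actual live rows through step $n$ with probability at least $1-\delta/2$. This proves the first claim.

For the second, take $\eta$ and $\beta$ at their upper bounds. The requirement $n\ge n_0$ becomes $n\ge K^{6C}B^2/(\delta^3b^4)$. Since $K$ grows only logarithmically with $n$, a polynomial $n$ satisfies it. ∎

**Corollary 1.** Keep the marker and the hyperparameters, with $n\ge n_0$, but replace $RM$ by zero. With probability at least $1-\delta-\varepsilon$, one of the first $n+1$ batches still contains a correct response.

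*Proof.* The two runs coincide until a correct response is sampled. In the original run, the batch drawn from $\theta_n$ contains one with probability at least $1-\delta-\varepsilon$. ∎

**Remark 1.** In Corollary 1, every response has total reward zero, and training starts at the global maximum of $\mathcal J$. The learner nevertheless finds a response whose initial probability may be $q^{-T}$.

We now show that the speedup disappears when the noise is reduced.

**Theorem 2.** Let $\omega=10^{-5}q^{-4}T^{-5}$, $0<\eta\le\omega$ and $0\le\beta\le1$. On any task and with any batch size, consider one of the following algorithms.

- **(a)** REINFORCE with a marker satisfying $|c_t|\le b\le1$ and $\eta b^2\le\omega\beta B$. The case $b=0$ is response-level REINFORCE.
- **(b)** The exact critic, which replaces $G_t$ by $\mathbb E[G_t\mid w_1\dots w_t]-\mathbb E[G_t\mid w_1\dots w_{t-1}]$, with any marker.
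- **(c)** Exact gradient ascent on $\mathcal J$.

Then, for every $n$,

$$\Pr\Big(\max_{k\le n}p(\theta_k)>2p_0\Big)\le2np_0 .$$

*Proof.* The marker cancels in (b) and (c), so set $b=0$ in those cases. Let $\rho=1/(6T)$, and let $\tau$ be the first time some row has $\|\theta_s\|_2>\rho$. Before $\tau$, all token probabilities are within a factor $e^{2\rho}\le\frac32$ of $1/q$. Hence $p\le2p_0$ and $\sum_t\ell_t\le h$. It suffices to bound $\Pr(\tau\le n)$.

Split the estimator into its reward, entropy and marker parts, $\hat g=\hat g^R+\beta\hat g^H+\hat g^M$. In all three cases, $\mathbb E_k\|\hat g^R\|\le4Tp\le8Tp_0$. The marker part has mean zero. For $\Delta=\eta(\beta\hat g_s^H+\hat g_s^M)$ we have

$$\|\Delta\|_2\le2\eta(h+1),\qquad\mathbb E_k\|\Delta\|_2^2\le d(s)\sigma^2,\qquad\sigma^2=2\eta^2\big(4\beta^2h^2+b^2/B\big).$$

Suppose $\rho/2\le\|\theta_s\|_2\le\rho$. Let $v_a$ be the entropy of the continuation after token $a$. Then

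$$\langle\theta_s,\mathbb E_k\hat g^H_s\rangle=d(s)\big(-\operatorname{Var}_\pi(\theta_s)+\operatorname{Cov}_\pi(\theta_s,v)\big).$$

Every row $z$ has entropy deficit

$$\log q-H(\operatorname{softmax}z)=\int_0^1u\operatorname{Var}_{\operatorname{softmax}(uz)}(z)\,du\le\rho^2/q.$$

So the $v_a$ lie in an interval of length $T\rho^2/q=\rho/(6q)$. On the other hand, $\operatorname{Var}_\pi(\theta_s)\ge2\|\theta_s\|_2^2/(3q)\ge\rho^2/(6q)$. By Cauchy–Schwarz, the covariance is at most half the variance. Therefore

$$\langle\theta_s,\mathbb E_k\Delta\rangle\le-\frac{\eta\beta\, d(s)\|\theta_s\|_2^2}{3q}.$$

Put $Y=2\|\theta_s\|_2/\rho-1$ and $U=(2/\rho)(\|\theta_s+\Delta\|_2-\|\theta_s\|_2)$. Concavity of the square root shows that, for $Y\in[0,1]$,

$$\mathbb E_kU\le d(s)\Big(-\frac{\eta\beta}{3q}+\frac{2\sigma^2}{\rho^2}\Big),\qquad\mathbb E_kU^2\le\frac{4d(s)\sigma^2}{\rho^2}.$$

Take $L=2T\log q$. Since $h\le qT$, the hypotheses give $|U|\le1/(4L)$ and

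$$\sigma^2\le10\,\omega q^2T^2\eta\beta\le\frac{\eta\beta\rho^2}{30qL}.$$

Lemma 1 therefore applies with $\xi_k=2\eta\|\hat g^R_k\|/\rho$. By Markov's inequality, $\sum_{k<\tau\wedge n}\xi_k>\frac14$ has probability at most $384\eta T^2np_0\le np_0$. The union bound over rows adds $nSe^{-L}\le nq^{-T}\le np_0$. ∎

**Remark 2.** On the combination lock with a constant marker, the two theorems give polynomial and exponential training times respectively. They apply with the same $\eta$ and $\beta$, since we may assume $K^{-C}\le\omega$. Any one of three changes moves from the first regime to the second: merging the marker into the response-level reward, using an exact critic, or increasing the batch size by a polynomial factor.

Theorem 2 concerns gradient methods. A different algorithm could solve a task with few states by inspecting its transitions. The next result removes that possibility by taking every prefix as its own state, as in [1].

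**Theorem 3.** Let the states be all prefixes, and define $\Lambda$ and $K$ with $S$ equal to the number of *live* proper prefixes. Take $B=1$, small $\eta,\beta$, and a constant marker of size $b\ge\Lambda/\eta$. Then (5) holds with probability at least $1-\delta$.

In particular, if the unique correct response is uniformly random, REINFORCE learns it from $\operatorname{poly}(T,q,1/\varepsilon,1/\delta)$ responses. Any algorithm that observes only $N$ response-level rewards has expected success probability at most $(N+1)q^{-T}$.

*Proof.* At dead states, $G_t\ge b$. The first visit to such a state raises the sampled token's logit at least $\Lambda$ above all others. Sampling that token again only increases its lead. Thus, except with probability $nTqe^{-\Lambda}\le\delta/20$, every return to a dead state repeats its first token.

There are at most $qS$ minimal dead prefixes. The first response through each has $D\le T\log q$. On the event above, every other response has $D\le Tqe^{-\Lambda}$. The sum of $D$ over the run is then at most $qSh$, so (6) gives $\sum_k\|\zeta_k\|\le2\eta\beta TqSh\le\frac14$. Apply Theorem 1 to the modified process as before. With one correct response, $S=T$.

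For the lower bound, fix the algorithm's randomness. As long as all answers are zero, it queries a fixed list of $N$ responses and outputs a fixed policy. The correct response is on the list with probability at most $Nq^{-T}$, and that policy gives it expected probability $q^{-T}$. ∎

### 3.2 Implementation

The algorithm analyzed above needs no critic, branching rollouts or visit counts. With the constant marker, one step is as follows.

1. Sample $B$ responses from the current policy and score them with $RM$.
2. In each incorrect response, add $-b$ at the first wrong token and $+b$ at the last token.
3. Add $-\beta\log\pi_\theta(w_t\mid s_{t-1})$ at every token.
4. Take a gradient step using rewards-to-go.

## 4 RL Methodologies for LLMs Revisited

### 4.1 Zero-reward Approaches

Theorem 2(a) covers REINFORCE with the whole task reward at the last token. Theorem 2(b) covers the ideal estimator that TRePO [1, Theorem 2] and VinePPO [9] approximate, here with an entropy bonus. Giving that estimator the token-level rewards does not help, because an exact critic subtracts the marker. Accurate critics therefore have no general advantage in training time over critic-free methods using the same rewards.

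### 4.2 Partial-reward Approaches

Reward redistribution [7, 8] is usually meant to improve credit assignment. Our redistribution leaves the weight of every token up to and including the first error unchanged. It adds variance only to tokens that cannot affect the outcome. A redistribution can thus help exponentially while making the gradient estimate less accurate.

## 5 Potential Impacts and Future Work

### 5.1 Potential Impacts

**Comparing RL methods:** The identity of expected gradients in [1] is correct, but it does not determine training time even up to a polynomial. Variance does not rank unbiased methods either. In our setting, what matters is which parameters receive the noise.

**Designing rewards:** An auxiliary reward that sums to zero can still decide which responses are discovered (Corollary 1). Checking its total is not enough to establish that it has no effect.

### 5.2 Limitations and future work

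The results assume tabular softmax policies, deterministic transitions, binary outcomes and an entropy bonus. The detector may miss errors at random, but it may not raise false alarms. We do not analyze shared parameters, a non-uniform reference policy, clipping or Adam. Shared parameters are the main obstacle to an extension, because noise from dead prefixes would then reach live ones.

The polynomials are large, and an ordinary penalty without a refund is the natural way to use such a detector in practice. The refund is there to isolate the value of position. We make no claim about the size of this effect in deployed LLMs.

## 6 Related Work

**Baselines and shaping:** Our markers are potential-based shaping rewards [4], or equivalently baselines, which are classically studied through variance [14]. The closest work is that of Chung et al. [12], who show that baselines affect learning beyond their variance and can determine whether natural policy gradient commits to a suboptimal action. Mei et al. [13] develop this further. For Q-learning, reward representation and initialization can change training time exponentially [15], and shaping is equivalent to initialization [16], but there the expected update changes too. We know of no earlier polynomial guarantee, for all tasks of this class, obtained from a baseline alone.

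**Process and outcome rewards:** Jia et al. [18] compare the two kinds of supervision under coverage assumptions. Chen et al. [17] prove an exponential statistical separation in online RL. Mousavi-Hosseini and Erdogdu [19] identify a base-model barrier for outcome rewards and overcome it with process rewards that change the gradient. Our separation holds with the expected gradient fixed at every parameter value. Standard global guarantees for softmax policy gradient [10, 11] rely on exploratory initial distributions or distribution mismatch coefficients, and [10] exhibits exponentially small gradients on a chain.

**Effects of gradient noise:** Noise is known to induce implicit regularization [20, 21], and to give exponential gains on designed landscapes [22] or designed networks [23]. The loss of entropy in Lemma 4 resembles model collapse under self-training [24]. Inequality (3) is a quantitative form of path consistency for entropy-regularized policies [26].
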